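# Input-to-State Stabilization of 1-D Parabolic PDEs with an Unknown Gevrey-in-Time Reaction Coefficient by Finite-Dimensional Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a reaction-diffusion equation on $(0,1)$ with Dirichlet actuation at one end, a noisy measurement at the other, and in-domain and boundary disturbances. The reaction coefficient is $\lambda(t)+a(x,t)$. The part $\lambda$ is known, locally integrable and bounded above. The part $a$ is unknown, only measurable in $x$, and satisfies $|\partial_t^na|\le B\,8^n(2n)!$ for all $n\ge0$, where the bound $B$ is known but arbitrarily large. We give an explicit finite-dimensional linear output feedback that makes the closed loop input-to-state stable in every spatial $L^p$-norm, $1\le p\le\infty$, with any prescribed decay rate. The controller is time-invariant when $\lambda$ is constant. The number $8$ is sharp. If it is increased, then for some $B$ every finite-dimensional linear time-invariant controller fails on an admissible coefficient of the form $a_0+a_1\sin\xi t$.

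## 1 Introduction

Boundary controllers for parabolic partial differential equations (PDEs) with a time-varying reaction coefficient are usually computed from that coefficient. In the backstepping designs of [1,2], the kernel depends on time, and the coefficient must be known and analytic or of Gevrey class in time; see the survey [3]. In [4], a state feedback is rescheduled from samples of the coefficient.

Time-invariant kernels were used in [5] for state feedback when the coefficient has the form $c_1(x)+c_2(t)$. The work closest to ours is that of Bi, Zheng and Zhu [6]. For a continuous coefficient $\lambda(t)$ that is bounded above, they designed an observer-based output feedback with time-invariant kernels. They proved input-to-state stability (ISS) in the $L^\infty$-norm with respect to in-domain, boundary and measurement disturbances [6, Theorem 5.2], and left open the $L^p$-norms with $2\le p<\infty$. Their coefficient cannot depend on $x$, and their observer needs its exact value at every instant. The later paper [7] treats an ODE-PDE system by state feedback, with known coefficients that are analytic in time.

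Less is available when the coefficient is unknown. The adaptive output feedbacks of [8] concern coefficients that do not depend on time. Finite-dimensional designs such as [9] start from a known time-invariant plant. Moreover, boundary feedback cannot make the $L^2$ ISS gain of a distributed input arbitrarily small [10], which limits the usual small-gain treatment of a large unknown term.

Here we add to the plant of [6] an unknown reaction coefficient $a(x,t)$ of arbitrary size, assumed to satisfy $|\partial_t^na|\le BR^n(2n)!$. Our contributions are the following.

1. For $R\le8$, one explicit finite-dimensional controller stabilizes all these plants at a prescribed rate. It uses the noisy boundary measurement, the known part $\lambda(t)$, and bounds on the coefficients. It needs neither $a$ nor the Robin coefficient (Theorem 4.1).
2. The closed loop is ISS in $L^p$ for every $p\in[1,\infty]$, with the in-domain disturbance measured only in $L^1$. We also answer the $L^p$ question of [6] for the controller of that paper (Remark 4.4).
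3. For $R>8$ and suitably large $B$, no finite-dimensional linear time-invariant (LTI) controller stabilizes all these plants, even if $\lambda=0$ and $a$ is independent of $x$ (Theorem 5.1).

Several ingredients are classical. The controller is a filtered approximate inverse of a nominal model, as in internal model control [11]. The related disturbance observer is known to tolerate large parametric uncertainty in finite-dimensional minimum-phase plants [12]. The link between Gevrey order two and solving the heat equation in the $x$-direction goes back to Holmgren and underlies the flatness method [13]. Small-gain arguments with noncausal frequency weights are standard in robust control [14]. Our main device is a frequency weight that depends on position and is balanced at $x=1/2$. The converse comes from a parametric resonance, which we analyze by Hill's method.

Section 2 formulates the problem and Section 3 presents the controller. Section 4 proves ISS, Section 5 proves sharpness, and Section 6 concludes.

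*Notation.* We write $v[t]=v(\cdot,t)$, and $\|\cdot\|_p$ is the norm of $L^p(0,1)$. The norm of $L^2(\mathbb R)$ in the time variable is $\|\cdot\|$, and $\hat v$ is the unitary Fourier transform in time. Square roots are principal. The letter $c$ denotes positive constants that may change from line to line. The space $X$ consists of the measurable functions on $[0,1)\times\mathbb R$ with
$$\|v\|_X:=\sup_{0\le x<1}\|v(x,\cdot)\|<\infty .$$

## 2 Problem Statement

For $x\in(0,1)$ and $t>0$, consider
$$
\begin{aligned}
u_t&=u_{xx}+\big(\lambda(t)+a(x,t)\big)u+f(x,t),\\
u_x(0,t)&=qu(0,t)+d_0(t),\\
u(1,t)&=U(t)+d_1(t),\\
y(t)&=u(0,t)+d_m(t),
\end{aligned}\tag{1}
$$
with $u[0]=u_0\in L^1(0,1)$. Here $U$ is the control, $y$ is the measurement, and $q\in\mathbb R$. The disturbances are measurable, and
$$d(t):=\|f[t]\|_1+|d_0(t)|+|d_1(t)|+|d_m(t)|$$
is locally essentially bounded on $[0,\infty)$.

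The function $\lambda\in L^1_{\rm loc}([0,\infty))$ satisfies $\lambda\le\bar\lambda$, and its current value is available to the controller. The function $a$ is unknown. We write $a\in\mathcal G(B,R)$ if $a$ is real and measurable and, for almost every $x$, the function $a(x,\cdot)$ is smooth with
$$|\partial_t^na(x,t)|\le B\,R^n\,(2n)!,\qquad t>0,\ n\ge0. \tag{2}$$

For suitable $B$, the class $\mathcal G(B,8)$ contains any given coefficient with $|\partial_t^na|\le K^{n+1}(n!)^\gamma$ and $\gamma<2$. Examples are bounded functions of $x$, and trigonometric polynomials in $t$ with coefficients in $L^\infty(0,1)$. The plant of [6] is the case $a=0$, $q>0$, with $\lambda$ continuous.

We seek a single controller that yields ISS for all $a\in\mathcal G(B,R)$ and $|q|\le B$.

## 3 Control Design and the Nominal Closed-loop System

### 3.1 Output Feedback Controller

Fix a decay rate $\sigma>0$ and an integer $N\ge1$. Put
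$$\mu:=\bar\lambda+\sigma+1,\qquad \beta:=N^{3/2},\qquad \nu_n:=(n-\tfrac12)^2\pi^2,$$
$$W(s):=\cosh\sqrt s=\prod_{n\ge1}\Big(1+\frac s{\nu_n}\Big),\qquad W_N(s):=\prod_{n=1}^N\Big(1+\frac s{\nu_n}\Big).$$
Define the gains $k=(k_0,\dots,k_N)$ by the polynomial identity
$$W_N(s)=\sum_{j=0}^Nk_j(1+s/\beta)^{N-j}.$$
The controller is a ring of $N+1$ first-order filters:
$$
\begin{aligned}
\dot\zeta_0&=\beta(y+\zeta_N-\zeta_0)+(\lambda(t)-\mu)\zeta_0,\\
\dot\zeta_j&=\beta(\zeta_{j-1}-\zeta_j)+(\lambda(t)-\mu)\zeta_j,\qquad 1\le j\le N,\\
U&=-k\cdot\zeta .
\end{aligned}\tag{3}
$$

Its analysis uses the functions
$$F:=(1+s/\beta)^{-N-1},\qquad E:=\frac{W_N}{W},\qquad H:=\frac{EF}{1+F(E-1)},\qquad Q:=WH .$$

**Lemma 3.1.** *On $\operatorname{Re}s\ge0$, the function $Q$ is holomorphic and bounded, and*
$$|F(E-1)|\le\tfrac12,\qquad |H|\le2,\qquad |1-H|\le4N^{-1/4}|s|^{1/2}.$$

*Proof.* For $\nu>0$, the factor $(1+s/\nu)^{-1}$ has modulus at most $1$ and differs from $1$ by at most $|s|/\nu$. Hence $|E|,|F|\le1$, and
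$$|E-1|\le|s|\sum_{n>N}\nu_n^{-1}\le\frac{|s|}{\pi^2N},\qquad |1-F|\le2\min\Big\{1,\frac{|s|}{\sqrt N}\Big\}.$$
Also $|F|^{-2}\ge1+(N+1)|s|^2/\beta^2$, so $|sF|\le N$. This gives the first two inequalities. The third follows from $1-H=(1-F)/(1+F(E-1))$. Finally, $Q=W_NF/(1+F(E-1))$, and $W_NF$ is a stable, strictly proper rational function. ∎

### 3.2 Well-posedness

For $T>0$, multiply all states, inputs and outputs by
$$\vartheta(t):=\exp\int_t^T(\lambda(t')-\mu)\,dt'. \tag{4}$$
This turns (1), (3) into the same system with $\lambda\equiv\mu$, which we call the *normalized system*. Its controller is time-invariant.

Let $\Gamma(x,z,t)$ be the heat kernel on $(0,1)$ with a Neumann condition at $0$ and a Dirichlet condition at $1$. Its semigroup $P_t$ is a contraction on every $L^p(0,1)$, and
$$0\le\Gamma\le ct^{-1/2}e^{-t},\qquad \int_0^\infty|\Gamma_z(x,1,t)|\,dt=1\quad(0\le x<1). \tag{5}$$
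The mild solution of
$$v_t=v_{xx}+g,\qquad v_x(0,t)=-g_0(t),\qquad v(1,t)=g_1(t) \tag{6}$$
is given for $0\le x<1$ by
$$
\begin{aligned}
v(x,t)=(P_tv[0])(x)+\int_0^t\Big(&\int_0^1\Gamma(x,z,t-t')g(z,t')\,dz\\
&+\Gamma(x,0,t-t')g_0(t')-\Gamma_z(x,1,t-t')g_1(t')\Big)dt' .
\end{aligned}
$$
A solution of the normalized system is a pair $(u,\zeta)$ such that $u[t]-P_tu[0]$ is bounded on bounded time intervals, $\zeta$ solves (3), and $u$ is the mild solution of (6) with
$$g=(\mu+a)u+f,\qquad g_0=-qu(0,\cdot)-d_0,\qquad g_1=U+d_1.$$
Solutions of (1), (3) are defined through (4). This notion includes classical solutions.

**Lemma 3.2.** *Let $|a|\le B$ and $|q|\le B$. The normalized system has a unique global solution. For $0\le t_0\le t\le t_0+4$,*
$$\|u[t]-P_{t-t_0}u[t_0]\|_\infty+|\zeta(t)|\le c\big(\|u[t_0]\|_1+|\zeta(t_0)|+\|d\|_{L^\infty(t_0,t)}\big), \tag{7}$$
*where $c$ depends only on $N,B,\mu$.*

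*Proof.* By the semigroup property, it suffices to consider $t_0=0$. Eliminate $\zeta$ by variation of constants, and put $w[t]=u[t]-P_tu[0]$. We obtain a linear equation $w=w^0+\mathcal Vw$, in which $w^0$ depends only on the data.

By (5), $\|P_tu[0]\|_\infty\le ct^{-1/2}\|u[0]\|_1$. Since $\int_0^t(t-t')^{-1/2}t'^{-1/2}dt'=\pi$, the norm $\|w^0[t]\|_\infty$ is bounded by the right side of (7).

The part of $U$ due to $w$ is bounded on $[0,t]$ by $c\int_0^t\|w[t']\|_\infty dt'$. Thus (5) gives
$$\|(\mathcal Vw)[t]\|_\infty\le c\int_0^t(t-t')^{-1/2}\|w[t']\|_\infty\,dt',\qquad t\le4.$$
The Neumann series of this Volterra operator converges. This yields existence, uniqueness and the bound on $w$. The bound on $\zeta$ then follows from (3). ∎

### 3.3 The Nominal Closed-loop System

The *nominal loop* has no reaction term and no Robin term:
$$
\begin{aligned}
&v_t=v_{xx}+g,\qquad v_x(0,t)=-g_0(t),\qquad v(1,t)=g_1(t)-k\cdot\psi(t),\\
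&\dot\psi_0=\beta\big(v(0,t)+\psi_N-\psi_0\big)+e_0,\qquad
\dot\psi_j=\beta(\psi_{j-1}-\psi_j)+e_j\quad(1\le j\le N).
\end{aligned}\tag{8}
$$
Its initial data are zero, and all signals are extended by zero to $t<0$. With $\kappa=\sqrt s$, put
$$G(x,z,s):=\frac{\cosh(\kappa\min\{x,z\})\,\sinh(\kappa(1-\max\{x,z\}))}{\kappa\cosh\kappa},$$
$$K(x,z,s):=G(x,z,s)-Q(s)\frac{\cosh\kappa x}{\cosh\kappa}\,G(0,z,s). \tag{9}$$
The functions $G$, $\cosh\kappa x/\cosh\kappa$ and $K$ are holomorphic and bounded on $\operatorname{Re}s\ge0$, uniformly in $x$ and $z$.

**Lemma 3.3.** *Suppose that $J(t):=\|g[t]\|_1+|g_0(t)|+|g_1(t)|+|e(t)|$ is bounded and has compact support. Then*
$$\|v\|_X+\|\psi\|\le c(N)\|J\|. \tag{10}$$
*If moreover $g_1=0$, $e=0$ and $g\in X$, then*
$$\hat v(x,\omega)=\int_0^1K(x,z,i\omega)\hat g(z,\omega)\,dz+K(x,0,i\omega)\hat g_0(\omega). \tag{11}$$

*Proof.* As in Lemma 3.2, the solution is unique and grows at most exponentially. We may therefore take Laplace transforms.

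Let $\psi^\circ$ solve the filter equations in (8) with the term $v(0,t)+\psi_N$ deleted. This chain of filters is stable, so $\|\psi^\circ\|\le c\|e\|$. Let $v^\circ$ solve (6) with zero initial datum and with $g_1$ replaced by $g_1-k\cdot\psi^\circ$. By (5) and Young's inequality, $\|v^\circ\|_X\le c\|J\|$.

Put $\eta=v(0,\cdot)+\psi_N$. The Laplace transforms satisfy
$$\psi_j=(1+s/\beta)^{-j-1}\eta+\psi_j^\circ,\qquad v(x)=v^\circ(x)-\frac{\cosh\kappa x}{\cosh\kappa}W_NF\eta .$$
Taking $j=N$ and $x=0$ gives
$$\eta=\frac{v^\circ(0)+\psi^\circ_N}{1+F(E-1)} .$$
By Lemma 3.1, all these multipliers are bounded and holomorphic in the right half-plane. Plancherel's theorem gives (10). Formula (11) follows because $G$ is the Laplace transform of $\Gamma$. ∎

## 4 ISS of the Closed-loop System

### 4.1 Main Result

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $B,\sigma>0$, $\bar\lambda\in\mathbb R$, $\mu=\bar\lambda+\sigma+1$, and*
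$$N\ge\exp\big(c_0(1+B+|\mu|)\big). \tag{12}$$
*Let $\lambda\le\bar\lambda$ be locally integrable, $a\in\mathcal G(B,8)$, and $|q|\le B$. Then, for every $p\in[1,\infty]$, $u_0\in L^p(0,1)$ and $\zeta(0)\in\mathbb R^{N+1}$, the solution of (1), (3) satisfies, for all $T>0$,*
$$\|u[T]\|_p+|\zeta(T)|\le c\Big(e^{-\sigma T}\big(\|u_0\|_p+|\zeta(0)|\big)+\operatorname*{ess\,sup}_{0<t<T}e^{-\sigma(T-t)}d(t)\Big). \tag{13}$$
*The constant $c$ depends only on $N,B,\mu$.*

We treat the reaction and Robin terms as a feedback around the nominal loop. First we extend $a$ to all times.

Fix a cutoff $\chi_0$ of Gevrey order $3/2$ that vanishes for $t\le1/2$ and equals $1$ for $t\ge1$. It satisfies $|\chi_0^{(j)}|\le c\,4^j(2j)!$. Leibniz's rule and $\binom nj\le\binom{2n}{2j}$ show that $b:=\mu+\chi_0a$ satisfies
$$|\partial_t^nb(x,t)|\le cM\,8^n(2n)!\quad(t\in\mathbb R),\qquad M:=1+B+|\mu|, \tag{14}$$
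with an absolute constant $c$. Define an operator $\mathcal A$ on $X$ by
$$\widehat{\mathcal Av}(x,\omega):=\int_0^1K(x,z,i\omega)\,\widehat{bv}(z,\omega)\,dz-qK(x,0,i\omega)\,\hat v(0,\omega). \tag{15}$$
This operator is causal, since $K$ is bounded and holomorphic in the right half-plane.

**Proposition 4.2.** *Under the assumptions of Theorem 4.1,*
$$\|\mathcal A^n\|_{X\to X}\le c\,2^{-n},\qquad n\ge0,$$
*where $c$ depends only on $N,B,\mu$.*

This proposition is proved in Section 4.2.

*Proof of Theorem 4.1.*

**Step 1: normalize.** Fix $T$, and let $D$ be the quantity in the large parentheses in (13). The factor (4) satisfies $\vartheta(T)=1$, and $\vartheta(t)\le e^{-(\sigma+1)(T-t)}$ for $t\le T$. We may thus work with the normalized system and assume
$$\|u[0]\|_p+|\zeta(0)|\le D,\qquad d(t)\le De^{-(T-t)}\quad\text{a.e. on }(0,T).$$
If $T\le4$, then (7) proves the claim. Let $T>4$.

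**Step 2: estimate the solution in $L^2$ in time.** Put $\chi(t)=\chi_0(t-1)$. The pair $(v,\psi)=(\chi u,\chi\zeta)$ solves (8) with
$$g=bv+\chi f+\chi'u,\qquad g_0=-qv(0,\cdot)-\chi d_0,\qquad g_1=\chi d_1,$$
$$e=\chi'\zeta+(\beta\chi d_m,0,\dots,0).$$
Let $\Pi$ denote multiplication by the indicator function of $\{t\le T\}$. Applying $\Pi$ to these inputs does not change the solution before time $T$. By Lemma 3.2, $\Pi v\in X$, and $\|u[t]\|_1+|\zeta(t)|\le cD$ on the support of $\chi'$. Lemma 3.3 therefore gives
$$\Pi v=\Pi\mathcal A\Pi v+\Pi v^0,\qquad \|v^0\|_X\le cD .$$
Causality means that $\Pi\mathcal A\Pi=\Pi\mathcal A$. Iterating,
$$\Pi v=\Pi\mathcal A^n\Pi v+\sum_{j<n}\Pi\mathcal A^jv^0 .$$
Let $n\to\infty$ and use Proposition 4.2 to get $\|\Pi v\|_X\le cD$. Applying (10) to the truncated inputs then gives $\|\Pi\psi\|\le cD$. Hence
$$\int_2^T\big(\|u[t]\|_1+|\zeta(t)|\big)^2dt\le cD^2 .$$

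**Step 3: pass to time $T$.** There is $t_0\in(T-2,T-1)$ with $\|u[t_0]\|_1+|\zeta(t_0)|\le cD$. By (5) and (7), $\|u[T]\|_\infty+|\zeta(T)|\le cD$. This proves (13). ∎

### 4.2 Proof of Proposition 4.2

Put $h(\omega):=\operatorname{Re}\sqrt{i\omega}=\sqrt{|\omega|/2}$. For $h_0>0$, let $\tilde h:=\min\{h,h_0\}$.

**Lemma 4.3.** *Let $b\in C^\infty(\mathbb R)$ be real, with $|b^{(n)}|\le8^n(2n)!$ for all $n\ge0$. For $|\theta|<1/2$ and $v\in L^2(\mathbb R)$,*
$$\big\|e^{\theta\tilde h}\,\widehat{bv}\big\|\le c\,(1-2|\theta|)^{-3/4}\big\|e^{\theta\tilde h}\hat v\big\| .$$
*The constant $c$ is absolute, and in particular independent of $h_0$.*

*Proof.* First let $0<\theta<1/2$, and consider $h$ in place of $\tilde h$. The ratio of $(n+1)^{1/2}/((2n)!)^2$ to $2^{4n}/(4n)!$ lies between two positive absolute constants. So does the ratio of
$$\sum_{n\ge0}\frac{(2r)^{4n}}{(4n)!}=\frac{\cosh2r+\cos2r}2$$
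to $e^{2r}$, for $r\ge0$. Take $r=\theta h(\omega)$ and apply Plancherel's theorem. It follows that $\|e^{\theta h}\hat v\|$ is equivalent, with absolute constants, to the $\ell^2$-norm of the sequence
$$[v]_n:=(n+1)^{1/4}\,\frac{(\theta^2/2)^n}{(2n)!}\,\|v^{(n)}\| .$$

Leibniz's rule and $\binom{2n}{2j}\ge\binom nj^2$ give
$$[bv]_n\le\sum_{j=0}^n\binom nj^{-1}\Big(\frac{n+1}{j+1}\Big)^{1/4}(2\theta)^{2(n-j)}[v]_j .$$
Separate the terms $j=n$ and $j=0$, and use $\sum_{0<j<n}\binom nj^{-1}\le4/n$ for the others:
$$[bv]_n\le[v]_n+(n+1)^{1/4}(2\theta)^{2n}[v]_0+c(n+1)^{-3/4}\sup_j[v]_j .$$
Since $\sum_n(n+1)^{1/2}(2\theta)^{4n}\le c(1-2\theta)^{-3/2}$, the estimate holds for the weight $e^{\theta h}$.

For the truncated weight, write $v=v_1+v_2$, with $\hat v_1$ supported in $\{h\le h_0\}$ and $\hat v_2$ in $\{h\ge h_0\}$. Then
$$\big\|e^{\theta\tilde h}\widehat{bv}\big\|\le\big\|e^{\theta h}\widehat{bv_1}\big\|+e^{\theta h_0}\|bv_2\| .$$
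The first term is covered by the estimate just proved, and the second by $|b|\le1$.

The case $\theta<0$ follows by duality, because multiplication by $b$ is self-adjoint. The case $\theta=0$ is immediate. ∎

*Proof of Proposition 4.2.*

**Step 1: choose an equivalent norm.** For $s=i\omega$ we have $|\cosh\kappa|^2=(\cosh2h+\cos2h)/2\ge ce^{2h}$. Since $H=Q/W$ and $Q$ is bounded, we can choose $h_0=h_0(N)$ so that
$$|H(i\omega)|\,e^{h-\tilde h}\le2\qquad\text{for all }\omega . \tag{16}$$
For $h\le h_0$, this is the bound of Lemma 3.1.

With $\tau>0$ to be chosen, put
$$m(x,\omega):=\exp\big((\tfrac12-x)(\tau+\tilde h(\omega))\big),\qquad \|v\|_m:=\sup_{0\le x<1}\|m(x,\cdot)\hat v(x,\cdot)\| .$$
This norm is equivalent to $\|\cdot\|_X$, since $|\log m|\le(\tau+h_0)/2$.

**Step 2: estimate the kernel.** The difference $G(x,z,s)-\cosh(\kappa x)G(0,z,s)$ vanishes for $z\ge x$. For $z<x$ it equals $-\sinh(\kappa(x-z))/\kappa$. Thus (9) becomes
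$$K=(1-H)\,G-H\,\mathbf 1_{\{z<x\}}\frac{\sinh\kappa(x-z)}{\kappa}. \tag{17}$$
On the imaginary axis,
$$|G|\le\frac{c\,e^{-h|x-z|}}{1+h},\qquad \Big|\frac{\sinh\kappa r}{\kappa}\Big|\le re^{hr}\ \ (r\ge0),\qquad \frac{m(x,\omega)}{m(z,\omega)}=e^{(z-x)(\tau+\tilde h)} .$$
Apply Lemma 3.1 to the first term of (17). Apply (16) and $re^{-\tau r}\le1/\tau$ to the second. We obtain
$$|K(x,z,i\omega)|\,\frac{m(x,\omega)}{m(z,\omega)}\le c_1e^{\tau}N^{-1/4}+\frac2\tau \tag{18}$$
with an absolute constant $c_1$.

**Step 3: close the loop.** Use (14) and Lemma 4.3 with $\theta=\frac12-z$. Since $\int_0^1(1-|1-2z|)^{-3/4}dz=4$, there is an absolute constant $c_2$ such that
$$\int_0^1\|m(z,\cdot)\widehat{bv}(z,\cdot)\|\,dz+|q|\,\|m(0,\cdot)\hat v(0,\cdot)\|\le c_2M\|v\|_m .$$
Together with (15) and (18), this gives
$$\|\mathcal Av\|_m\le c_2M\Big(c_1e^\tau N^{-1/4}+\frac2\tau\Big)\|v\|_m .$$
Take $\tau=8c_2M$. If the absolute constant $c_0$ in (12) is large enough, the right side is at most $\frac12\|v\|_m$. The equivalence of the two norms completes the proof. ∎

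**Remark 4.4.** Under the assumptions of [6], the observer-based controller of that paper also gives ISS in every $L^p$-norm.

Let $\tilde u$ be its estimation error, and let $k(x,z)$ now denote its control kernel. The transformed error $\tilde w$ solves [6, (28)]. The transformed plant state $w=u-\int_0^xk(x,z)u(z,t)\,dz$ solves [6, (8)], with Dirichlet datum
$$d_1(t)-\int_0^1k(1,z)\tilde u(z,t)\,dz .$$
Both are heat equations with a positive Robin coefficient and damping at least $\underline c>0$.

Fix $\sigma\in(0,\underline c)$. By the comparison principle and (5), the solution $v$ of such an equation, with source $g$ and boundary data $g_0,g_1$, satisfies
$$\|v[T]\|_p\le e^{-\sigma T}\|v[0]\|_p+c\sup_{t<T}e^{-\sigma(T-t)}\big(\|g[t]\|_1+|g_0(t)|+|g_1(t)|\big).$$
Apply this first to $\tilde w$ and then to $w$. The Volterra transformations of [6] and their inverses are bounded on $L^p$. We obtain (13) with $\|\tilde u\|_p$ in place of $|\zeta|$. The trace $\tilde u(0,t)$, which was the obstacle in [6], does not occur in these coordinates.

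## 5 Sharpness of the Regularity Condition

### 5.1 Statement

In this section $\lambda=0$ and there are no disturbances. A finite-dimensional LTI controller is a system
$$\dot\zeta=A_c\zeta+B_cy,\qquad U=C_c\zeta+D_cy$$
with constant real matrices, of any order.

**Theorem 5.1.** *Let $R>8$ and $q\in\mathbb R$. There is $B>0$ with the following property. For every finite-dimensional LTI controller, there is a coefficient $a(t)=a_0+a_1\sin\xi t$ in $\mathcal G(B,R)$ for which the closed loop has a smooth solution with $\sup_t\|u[t]\|_1=\infty$.*

Together with Theorem 4.1, this gives an exact criterion.

**Corollary 5.2.** *Let $\lambda=0$, $q\in\mathbb R$ and $R>0$. The following are equivalent:*

1. *For every $B$, some finite-dimensional LTI output feedback makes (1) ISS in the $L^\infty$-norm for all $a\in\mathcal G(B,R)$.*
2. *$R\le8$.*

### 5.2 Proof of Theorem 5.1

We use three classical facts about a holomorphic function $\Phi$.

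- **Schottky's theorem.** If $\Phi$ omits $0$ and $1$ in the unit disc and $|\Phi(0)|\le1$, then $|\Phi(w)|$ is bounded by an absolute constant for $|w|\le1/2$.
- **The two-constants theorem.** Let $\Omega$ be a domain containing a closed disc $D$ and a point $s_*$. There is $\theta\in(0,1)$ such that $|\Phi(s_*)|\le(\max_D|\Phi|)^\theta(\sup_\Omega|\Phi|)^{1-\theta}$ for all bounded $\Phi$. The same $\theta$ works for translates and dilates of $(\Omega,D,s_*)$.
- **Carathéodory's inequality.** If $\operatorname{Re}\Phi>0$ in the unit disc, then $\frac{1-|w|}{1+|w|}\le\big|\frac{\Phi(w)}{\Phi(0)}\big|\le\frac{1+|w|}{1-|w|}$.

The symbols $W,H,Q$ now refer to the actual Robin coefficient and the given controller. Put
$$\phi(x,s):=\cosh(x\sqrt s)+q\frac{\sinh(x\sqrt s)}{\sqrt s},\qquad W(s):=\phi(1,s).$$
The function $W$ is entire of order $1/2$. As $|s|\to\infty$ in $\operatorname{Re}s\ge0$,
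$$W(s)=\frac{1+o(1)}2e^{\sqrt s},\qquad e_\pm(s):=\frac{W(s\pm1)}{W(s)}-1=\pm\frac{1+o(1)}{2\sqrt s}. \tag{19}$$
We also use the identity
$$2(\operatorname{Re}\sqrt s)^2=|s|+\operatorname{Re}s . \tag{20}$$

Put $\gamma:=\sqrt2-1$. Since $R>8$, we can fix $\alpha$ and $\eta>0$ with
$$\max\{\gamma,\sqrt{2/R}\}<\alpha<\tfrac12,\qquad 4\eta<\alpha-\gamma,\qquad 2\eta<1-2\alpha. \tag{21}$$
We next take $\delta>0$ small, depending on $\eta$. Then we take $\rho_0$ large, depending on $q,R,\alpha,\eta,\delta$. Neither choice depends on $B$ or on the controller.

Suppose the theorem is false. Then for every $B$ there is a controller for which no admissible coefficient $a_0+a_1\sin\xi t$ produces an unbounded smooth solution. We may assume that its realization is minimal, since every input-output trajectory of a minimal realization is also one of the original realization.

Write its transfer function as $-C_B$. A zero of $W(s-a_0)+C_B(s)$ gives the solution $e^{st}\phi(x,s-a_0)$ for $a\equiv a_0$. Taking real and imaginary parts shows that
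$$W(s-a_0)+C_B(s)\ne0\qquad\text{for }\operatorname{Re}s>0,\ a_0\in[-B,B]. \tag{22}$$

**Step 1: the controller has high bandwidth.** We claim that, for large $B$, there are $a_0\in[0,B-1]$ and $s$ with $\operatorname{Re}s\ge\rho_0$ such that $|C_B(s+a_0)|\ge|W(s)|$. A pole counts as an infinite value.

Otherwise, along a sequence $B\to\infty$, the choice $a_0=\operatorname{Re}s+B/2-\rho_0$ gives
$$|C_B(s+B/2)|<|W(\rho_0+i\operatorname{Im}s)|\qquad\text{for }|\operatorname{Re}s|\le B/4 .$$
By Montel's theorem, a subsequence of $C_B(\cdot+B/2)$ converges locally uniformly to an entire function $C_\infty$. This function has order at most $1/2$ and is bounded on $\mathbb R$.

Thus $W+C_\infty$ is nonconstant and of order less than $1$, so it has a zero. By Hurwitz's theorem, $W(s)+C_B(s+B/2)$ has a zero in a fixed disc for large $B$ in the subsequence. This contradicts (22) with $a_0=B/2$.

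Fix $B$ and $a_0$ as in the claim, and put
$$C(s):=C_B(s+a_0),\qquad H:=\frac C{W+C},\qquad S:=1-H,\qquad Q:=WH .$$
By (22), $H$ is holomorphic for $\operatorname{Re}s>0$. It equals $1$ at the poles of $C$ and tends to $0$ at infinity.

The set $\{\operatorname{Re}s\ge\rho_0,\ |H|\ge1/2\}$ is therefore compact, and it is nonempty by the claim. Let $s_*=\rho+i\omega_*$ be a point of this set with largest real part. By symmetry we may take $\omega_*\ge0$. Then
$$\rho\ge\rho_0,\qquad |H(s_*)|=\tfrac12,\qquad |H|\le\tfrac12\ \text{ on }\operatorname{Re}s\ge\rho . \tag{23}$$

**Step 2: $H$ cannot decay rapidly near $s_*$.** By (22) at $a_0\pm1$, the functions $1+e_\pm S$ have no zeros in the disc $|s-s_*|<\rho/2$. Hence
$$\Phi:=\frac{e_-(1+e_+S)}{e_--e_+}=1+\frac{e_+(1+e_-S)}{e_--e_+}$$
is holomorphic there and omits $0$ and $1$. By (19) and (23), $|\Phi(s_*)|\le1$. Schottky's theorem, (19) and (23) give
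$$|H|\le c|s_*|^{1/2}\quad\text{on}\quad\Omega:=\{|s-s_*|<\rho/4\}\cup\{\operatorname{Re}s>\rho\}.$$

Apply the two-constants theorem with the disc of radius $\rho$ centered at $s_*+2\rho+i(1+1/\delta)\rho$. Up to translation and dilation, this configuration depends only on $\delta$. We obtain a point $s'=r'+i\xi'$ with
$$2\rho\le r'\le4\rho,\qquad \xi'\ge\omega_*+\rho/\delta\ge|s_*|,\qquad |H(s')|\ge(\xi')^{-n_\delta}, \tag{24}$$
where $n_\delta$ depends only on $\delta$.

**Step 3: $\operatorname{Re}Q$ is large and positive somewhere.** Put $\ell:=\delta\xi'\ge\rho$. Let $D$ be the closed disc with center $s'+\ell$ and radius $\ell+1$. On $D$,
$$\rho\le\operatorname{Re}s\le7\ell,\qquad|\operatorname{Im}s-\xi'|\le2\ell. \tag{25}$$

The point $s'':=s'+\ell(1-2i)/4$ is at distance $\ell\sqrt{13}/4$ from the center. From $s'$ to $s''$, the quantity $|s|+\operatorname{Re}s$ changes by $\ell(-\frac14+O(\delta))$. By (19), (20) and (23),
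$$|Q(s'')|\le e^{-c\delta\sqrt{\xi'}}\,|W(s')| .$$

Let $M_D:=\max\{1,\max_D\operatorname{Re}Q\}$. Carathéodory's inequality for $2M_D-Q$, applied at $s'$ and at $s''$, gives
$$|Q(s')|\le c\,\xi'\big(M_D+|Q(s'')|\big).$$
By (24), the term containing $Q(s'')$ can be absorbed in the left side. Hence
$$M_D\ge(\xi')^{-n_\delta-2}e^{\sqrt{\xi'/2}} .$$
In view of (25) and the choice of $\delta$ and $\rho_0$, there is a point $r+i\xi\in D$ such that, with $Z:=\sqrt{\xi/2}$,
$$r\ge\rho,\qquad\sqrt r\le\eta Z,\qquad\operatorname{Re}Q(r+i\xi)\ge e^{(1-\eta)Z}. \tag{26}$$
In particular, $Z\ge\sqrt{\rho_0}/\eta$ is as large as we wish.

**Step 4: the equations for a Floquet solution.** For $0\le\varepsilon\le\varepsilon_*:=e^{-\alpha Z}$, take
$$a(t)=a_0-2\varepsilon\xi\sin\xi t .$$
We have $\xi^n\le R^n(2n)!\,e^{\sqrt{\xi/R}}$. Also $2\varepsilon_*\xi e^{\sqrt{\xi/R}}\le1$, because $\alpha>\sqrt{2/R}$. Thus $a\in\mathcal G(B,R)$.

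Put $s_j=r+ij\xi$ for $j\in\mathbb Z$. A subscript $j$ on $W,C,H,S,Q$ now denotes the value at $s_j$. We look for a solution
$$u(x,t)=e^{a_0t+2\varepsilon\cos\xi t}\sum_{j\in\mathbb Z}Y_je^{s_jt}\phi(x,s_j),\qquad Y_0=1,\quad\sum_j2^{|j|}|Y_j|<\infty. \tag{27}$$
Such a series converges with all its derivatives, and it satisfies the PDE and the Robin condition.

Write $e^{2\varepsilon\cos\xi t}-1=\sum_jb_je^{ij\xi t}$. Expanding the exponential gives
$$b_{-j}=b_j,\qquad0\le b_0\le2\varepsilon^2,\qquad b_1\ge\varepsilon,\qquad0\le b_j\le2\varepsilon^{|j|}\quad(j\ne0).$$

By (23), $C$ has no pole on $\operatorname{Re}s=r$. The controller therefore has a trajectory with the same harmonics as $y=u(0,\cdot)$. Comparing harmonics, the condition $u(1,t)=U(t)$ becomes
$$(W_j+C_j)Y_j+\sum_lb_{j-l}(W_l+C_j)Y_l=0 .$$
Equivalently,
$$Y_j+\sum_lA_{jl}Y_l=0,\qquad A_{jl}:=b_{j-l}\Big(S_j\frac{W_l}{W_j}+H_j\Big). \tag{28}$$

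**Step 5: solve (28).** By (20) and (26),
$$Z\sqrt{|j|}\le\operatorname{Re}\sqrt{s_j}\le Z\sqrt{|j|}+\eta Z .$$
Moreover, $\sqrt{|l|}-\sqrt{|j|}\le\gamma|l-j|$ whenever $j\ne0$, and $|W_0|\le c|W_j|$ for all $j$. Put $\varrho:=e^{(\gamma-\alpha)Z}$. Using (19) and (23), we get, for $j,l\neq0$,
$$|A_{jl}|\le ce^{\eta Z}\varrho^{\max\{1,|j-l|\}},\qquad|A_{0l}|\le c\,\varepsilon e^{(1+\eta)Z}\varrho^{|l|-1},\qquad|A_{j0}|\le c\,\varepsilon^{|j|}. \tag{29}$$

Let $A'=(A_{jl})_{j,l\ne0}$ act on sequences with norm $\sum_{j\ne0}2^{|j|}|Y_j|$. By (21) and (29), its operator norm is at most $ce^{\eta Z}\varrho\le1/2$. With $Y_0=1$, the equations (28) for $j\ne0$ thus have the unique solution $-(I+A')^{-1}A_{\cdot0}$. The remaining equation is
$$\Delta(\varepsilon):=1+b_0-A_{0\cdot}(I+A')^{-1}A_{\cdot0}=0 .$$

The function $\Delta$ is continuous on $[0,\varepsilon_*]$, and $\Delta(0)=1$. It is real, because $A_{-j,-l}=\overline{A_{jl}}$. By (29),
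$$\Delta(\varepsilon)=1+b_0-2\operatorname{Re}(A_{01}A_{10})+O\big(\varepsilon^2e^{(1+2\eta)Z}\varrho\big).$$
Multiplying out the two entries gives
$$A_{01}A_{10}=b_1^2\Big(\frac{S_0}{W_0}Q_1+O(1)\Big).$$
Here $S_0\ge1/2$ and $0<W_0\le e^{\eta Z}$. Hence (26) yields
$$\Delta(\varepsilon_*)\le2-\varepsilon_*^2e^{(1-2\eta)Z}\Big(1-c\,e^{(4\eta+\gamma-\alpha)Z}\Big).$$
By (21), this is negative for large $Z$.

So $\Delta(\varepsilon)=0$ for some $\varepsilon\in(0,\varepsilon_*)$. For this $\varepsilon$, formula (27) defines a smooth closed-loop solution, which is real because $Y_{-j}=\overline{Y_j}$. It equals $e^{(a_0+r)t}$ times a nonzero time-periodic function, and $a_0+r>0$. This contradicts the choice of the controller. ∎

## 6 Conclusion

The finite-dimensional output feedback (3) gives ISS in every $L^p$-norm, at any prescribed rate, in the presence of an unknown reaction coefficient with $|\partial_t^na|\le B\,8^n(2n)!$ and known $B$. The coefficient need not be small, separable or continuous in space. For finite-dimensional LTI controllers and arbitrary $B$, the number $8$ cannot be increased.

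The controller does not reconstruct the distributed state, and we have not tried to optimize the bound (12) on its order. Theorem 5.1 makes no claim about nonlinear or time-varying controllers.
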